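\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\re}{{\mathbb R}}
\newcommand{\z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\sect}[1]{\bigskip\begin{center}\large\textbf{#1}\end{center}}
\newcommand{\subsect}[1]{\medskip\begin{center}\textbf{#1}\end{center}}
\newcommand{\eop}{{\hfill $\Box$}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}

\title{The optimal rate of discretization\\ for linear systems with bounded switching intervals}
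\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear switching systems in $\re^d$, $d\ge2$, whose switching intervals have lengths in $[m,M]$. Keeping only $N$ equally spaced lengths is known to decide stability with an error $O(N^{-2})$ in the Lyapunov exponent, the constant depending on the matrices. We find how far this can be improved when the discretization is chosen for each mode separately. For $N$ above a threshold depending only on $d$, the optimal worst-case error is
$$
\min\bigl\{L^2N^{-2},\ N^{-2/\lfloor d/2\rfloor}\bigr\}
$$
up to factors depending on $d,m,M$. Here $L\ge1$ bounds the number of oscillations of the mode in time $M-m$; the real parts of the eigenvalues play no role. The lower bound holds for every replacement of the mode by $N$ matrices, and it is attained by nonuniform grids. Thus the quadratic rate can be made uniform over all matrices precisely when $d\le3$. For grids fitted to the whole system, we prove the worst-case lower bound $N^{-1-1/r}$ in dimension $6r+4$.
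\end{abstract}

\sect{1. Introduction}

Switching systems with time restrictions are commonly analysed by reducing them to finitely many matrices, to which the algorithms for the joint spectral radius can be applied \cite{CGPS,MP,PK}. The cost of those algorithms grows quickly with the number of matrices. In this paper we determine how many matrices are needed for a given precision.

Consider the system
\begin{equation}\label{eq.sys}
\dot\bx(t)=A(t)\bx(t),\qquad A(t)\in\cA=\{A_1,\ldots,A_n\},
\end{equation}
where the {\em modes} $A_j$ are real $d\times d$ matrices, $n\ge2$, $d\ge2$. The time between consecutive switches belongs to $[m,M]$, where $0<m<M<\infty$. Following Protasov and Kamalov \cite{PK}, we call $S=\{\cA,m,M\}$ a {\em restricted system} and denote its Lyapunov exponent by $\sigma(S)$.

Their algorithm keeps only the lengths $m+i(M-m)/N$, $i=0,\ldots,N$. If it certifies that the resulting system is stable, then \cite[Theorem 4]{PK}
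\begin{equation}\label{eq.PK}
\sigma(S)\ \le\ -\frac1m\ln\Bigl(1-\frac{(M-m)^2\|\cA^2\|_P}{8N^2}\Bigr),
\end{equation}
where $\|\cA^2\|_P$ is the largest norm of the matrices $A_j^2$ in a polytope multinorm built by the algorithm. Mejstrik and Protasov \cite{MP} proved an analogue for systems with a dwell time only. They point out that such an estimate is a posteriori and deteriorates when the norms are large. In \cite[Section 8]{PK} the trouble caused by large $M$ is treated, for Hurwitz matrices, by cutting the tail of the segment $[m,M]$.

Is this dependence on the data a defect of the uniform grid, or is it unavoidable? One could use a nonuniform grid, or replace the exponentials $e^{tA}$ by other matrices, in the hope of getting a higher order or a constant that is the same for all systems. We settle this question for discretizations that are chosen for each mode without knowledge of the others. Throughout the paper,
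$$
k=\lfloor d/2\rfloor,\qquad
L(A)=\frac{M-m}{2\pi}\,\max\bigl\{|{\rm Im}\,\lambda| : \lambda\ \mbox{is an eigenvalue of}\ A\bigr\}.
$$
For modes with $L(A)\le L$, where $L\ge1$, and for $N$ above a threshold depending on $d$, the optimal worst-case error has the order $\min\{L^2N^{-2},N^{-2/k}\}$.

So the order two in (\ref{eq.PK}) cannot be raised, and the constant must grow as the square of the frequency when $d\ge4$. On the other hand, stiffness and non-normality can be removed from the estimate completely. The best rate that holds for all matrices at once is $N^{-2}$ for $d=2,3$, it is $N^{-1}$ for $d=4,5$, it is $N^{-2/3}$ for $d=6,7$, and so on. We also show that in high dimensions even a grid fitted to the whole system does not restore a uniform quadratic rate.

The problem is closely related to the sampling discretization of the uniform norm, see the survey \cite{DKT}. For an arbitrary $d$-dimensional space of continuous functions, $9^d$ points recover the norm within the factor $2$ \cite{KKT}. Approximation of convex bodies by polytopes \cite{BI,D} gives the factor $1+\varepsilon$ with $O(\varepsilon^{-(d-1)/2})$ points. This would yield the uniform rate $N^{-2/(d-1)}$ in our problem. For sums of real exponentials, Kro\'o \cite{Kr} constructed nets whose size depends logarithmically on the magnitude and the separation of the exponents.

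We prove that for real quasipolynomials with $d$ arbitrary complex exponents, the worst-case number of points has the order $\varepsilon^{-k/2}$. The lower bound uses lacunary frequencies. This idea is due to Kashin and Temlyakov, who showed that such frequencies force exponentially many points for a fixed factor, see \cite[Theorem 1.2]{KT}. The upper bound, like (\ref{eq.PK}), exploits the fact that the loss near a maximum is of the second order. Its main new step relates interior maxima of a quasipolynomial to resonances between its frequencies.

Section 2 defines the precision of a discretization and expresses it through quasipolynomials. The optimal rate is formulated in Section 3. Section 4 deals with grids fitted to the whole system. The theorems are proved in Section 5, and one auxiliary lemma in the Appendix.

\sect{2. Discretizations and their precision}

Put $\cE(A)=\{e^{tA} : t\in[m,M]\}$. The {\em products} of the system $S$ are the matrices
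$$
e^{t_sA_{j_s}}\cdots e^{t_1A_{j_1}},\qquad t_i\in[m,M],\quad j_{i+1}\ne j_i .
$$
The Lyapunov exponent $\sigma(S)$ is the infimum of those $\alpha$ for which all products have norm at most ${\rm const}\cdot e^{\alpha(t_1+\cdots+t_s)}$.

A {\em discretization} of a mode $A$ is an arbitrary nonempty finite set $\cF$ of real $d\times d$ matrices, to be used in the products instead of $\cE(A)$. It is a {\em grid} if $\cF=\{e^{tA}:t\in\Theta\}$ for some $\Theta\subset[m,M]$. A system, discretized or not, is {\em stable} if its products decay exponentially in the number of factors, uniformly over all products. For $S$ itself this means $\sigma(S)<0$.

\begin{defi}\label{d.prec}
A discretization $\cF$ of $A$ has precision $\nu>0$ if the following holds for every restricted system $S$ with the bounds $m,M$ that has $A$ among its modes:
\begin{equation}\label{eq.prec}
\sigma(S)<-\nu\quad\Longrightarrow\quad S_{\cF}\ \mbox{is stable}\quad\Longrightarrow\quad\sigma(S)\le\nu .
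\end{equation}
Here $S_{\cF}$ is obtained from $S$ by replacing $\cE(A)$ with $\cF$. We denote by $\nu_N(A)$ the infimum of the precisions of all discretizations with at most $N$ elements.
\end{defi}
For a grid, the first implication in (\ref{eq.prec}) is automatic.

We write $\hat\rho(\Sigma)$ for the joint spectral radius of a compact set of matrices $\Sigma$. It is continuous in the Hausdorff metric; this follows from the Berger--Wang formula, see \cite[Section 1]{Br}. In a system with two modes $A,B$, the modes alternate, and one cycle takes time between $2m$ and $2M$. Hence, for $\Sigma=\cE(B)\cE(A)$, the numbers $\sigma(S)$ and $\ln\hat\rho(\Sigma)$ have the same sign, and
\begin{equation}\label{eq.cycle}
2m\,|\sigma(S)|\ \le\ |\ln\hat\rho(\Sigma)|\ \le\ 2M\,|\sigma(S)| .
\end{equation}
The system $S_{\cF}$ is then stable precisely when $\hat\rho(\cE(B)\cF)<1$.

A {\em quasipolynomial with exponents} $\lambda_1,\ldots,\lambda_d$ is a solution of the equation $\prod_j(D-\lambda_j)\,p=0$, where $D$ is the differentiation. Repeated exponents are allowed. Let $\cP_A$ be the space of real quasipolynomials whose exponents are the eigenvalues of $A$, counted with multiplicities. It contains all entries of $e^{tA}$. We write $\|p\|_X=\sup_X|p|$. A compact subset $\Theta$ of a segment $J$ is {\em $\varepsilon$-norming} for $\cP_A$ if $\|p\|_J\le(1+\varepsilon)\|p\|_\Theta$ for all $p\in\cP_A$.

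\begin{prop}\label{p.suff}
Let $\Theta_j\subset[m,M]$ be $\varepsilon$-norming for $\cP_{A_j}$, $j=1,\ldots,n$. If the system becomes stable when the lengths for each $A_j$ are restricted to $\Theta_j$, then $\sigma(S)\le\varepsilon/m$. In particular, an $\varepsilon$-norming grid has precision $\varepsilon/m$.
\end{prop}
{\tt Proof.} By the convex separation theorem, $\cE(A_j)$ lies in the convex hull of the matrices $\pm(1+\varepsilon)e^{tA_j}$, $t\in\Theta_j$. Hence every product of $s$ factors has norm at most ${\rm const}\cdot(1+\varepsilon)^s$. Its total time is at least $sm$. For the last assertion, take $\Theta_j=[m,M]$ for all the other modes. \eop

The converse estimate comes from the standard device of testing with operators of rank one.

\begin{prop}\label{p.nec}
Let a discretization $\cF$ of $A$ have precision $\nu$. For $\bx,\by\in\re^d$ put
$$
f=\max_{t\in[m,M]}|(\by,e^{tA}\bx)|,\qquad f_{\cF}=\max_{F\in\cF}|(\by,F\bx)| .
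$$
Then $\ e^{-2M\nu}f\le f_{\cF}\le e^{2M\nu}f$.
\end{prop}
{\tt Proof.} By continuity and homogeneity we may assume that $(\by,\bx)=1$. Then $P=\bx\by^T$ is a projection, and $f>0$ by analyticity. Given $s>0$, choose $\beta$ with $\max_{t\in[m,M]}e^{\beta t}=s$. Let $S$ consist of the modes $A$ and $B=\beta P-K(I-P)$.

As $K\to+\infty$, we have $e^{tB}\to e^{\beta t}P$ uniformly on $[m,M]$. Since $PXP=(\by,X\bx)P$ for every matrix $X$, it follows that
$$
\hat\rho\bigl(\cE(B)\cE(A)\bigr)\to sf,\qquad \hat\rho\bigl(\cE(B)\cF\bigr)\to sf_{\cF}.
$$
If $sf>e^{2M\nu}$, then (\ref{eq.cycle}) gives $\sigma(S)>\nu$ for large $K$. So $S_{\cF}$ is not stable, and $sf_{\cF}\ge1$. If $sf<e^{-2M\nu}$, then $\sigma(S)<-\nu$ for large $K$. So $S_{\cF}$ is stable, and $sf_{\cF}\le1$. Since $s$ is arbitrary, both inequalities follow. \eop

\begin{ex}\label{ex.stiff}(A stiff mode on the uniform grid).
{\em Let $A={\rm diag}(-b,-2b)$ with large $b>0$. The function $e^{-b(t-m)}-e^{-2b(t-m)}$ has the form $(\by,e^{tA}\bx)$. Its maximum on $[m,M]$ is $1/4$, while on the uniform grid with step $\tau$ it is at most $e^{-b\tau}$. By Proposition \ref{p.nec}, the precision of that grid is no better than $(b\tau-\ln4)/(2M)$, which is unbounded in $b$. We shall see that a suitable grid of $N$ points has precision $O(N^{-2})$ uniformly in $b$.}
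\end{ex}

\sect{3. The optimal rate}

We begin with the lower bound.

\begin{theorem}\label{th.low}
For every $d\ge2$ and every $L\ge1$, there is a skew-symmetric $d\times d$ matrix $A$ with $L(A)\le L$ such that, for all $N\ge1$,
$$
\nu_N(A)\ \ge\ \frac1{200\,M}\,\min\Bigl\{11^{-d}\,\frac{L^2}{N^2}\,,\ N^{-2/k}\Bigr\}.
$$
\end{theorem}
No assumption is made on the origin of the $N$ matrices. They may come from a grid, from a difference scheme of any order, or from a polytope circumscribed about $\cE(A)$. Note also that the constant in front of $N^{-2/k}$ does not depend on the dimension. For instance, to guarantee the precision $10^{-3}/M$ for all modes in $\re^d$, one needs at least $5^{k/2}$ matrices.

Can anything be worse than pure rotations? A general trajectory has up to $k$ independent phases, and its amplitudes vary as well. This suggests $k+1$ parameters to be discretized. The next theorem shows that $k$ is nevertheless the right number.

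\begin{theorem}\label{th.up}
For every $d\ge2$ there is a constant $C_d\ge1$ with the following property. For every real $d\times d$ matrix $A$ and every $\varepsilon\in(0,1]$, the space $\cP_A$ has an $\varepsilon$-norming set in $[m,M]$ with at most
$$
C_d\,\min\bigl\{(1+L(A))\,\varepsilon^{-1/2},\ \varepsilon^{-k/2}\bigr\}
$$
points.
\end{theorem}
The proofs are given in Section 5. Now let $N\ge C_d$, and take for $\varepsilon$ the smaller of the numbers $(C_d(1+L(A))/N)^2$ and $(C_d/N)^{2/k}$. Proposition \ref{p.suff} gives the following.

\begin{cor}\label{c.grid}
For $N\ge C_d$, every mode $A$ has a grid of at most $N$ points with precision
$$
\frac{C_d^2}{m}\,\min\Bigl\{\frac{(1+L(A))^2}{N^2}\,,\ N^{-2/k}\Bigr\}.
$$
If all modes of a system are put on such grids simultaneously, then (\ref{eq.prec}) holds with the largest of these numbers.
\end{cor}
Together with Theorem \ref{th.low}, this determines the optimal rate.

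\begin{cor}\label{c.main}
For $1\le L\le\infty$ and $N\ge C_d$,
$$
\sup_{A:\ L(A)\le L}\nu_N(A)\ \asymp\ \min\bigl\{L^2N^{-2},\ N^{-2/k}\bigr\},
$$
where the implied constants depend only on $d,m,M$.
\end{cor}
Thus, for $d\ge4$, the quadratic convergence sets in, in the worst case, only when $N$ reaches the order $L^{k/(k-1)}$. For modes with real spectrum, and for all modes in dimensions $2$ and $3$, the precision is $O(N^{-2})$ with a constant depending only on $d$ and $m$. Theorem \ref{th.low} and Proposition \ref{p.suff}, applied on the segment $[1,2]$, also show that the number of points in Theorem \ref{th.up} is sharp up to a factor depending on $d$.

\begin{remark}
{\em The grids depend on $A$ only through its eigenvalues. The bound $C_d^2m^{-1}N^{-2/k}$ does not involve $M$, and it holds for unstable modes too. When $\sigma(S)$ is computed by bisection, the grids are chosen anew for each shifted family $\cA-\alpha I$, with the same bound. We do not estimate $C_d$, and there is a factor of order $M/m$ between our upper and lower constants.}
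\end{remark}

\sect{4. Can the grid be fitted to the whole system?}

In Definition \ref{d.prec} the discretization is fixed before the other modes are known. Suppose instead that the $N$ lengths may be chosen with complete knowledge of the system, including its fastest trajectories. Is the quadratic rate then uniform over all systems? In high dimensions it is not.

\begin{theorem}\label{th.fit}
Let $r\ge1$ be an integer and $d\ge6r+4$. For every $N\ge1$, there is a restricted system $S$ in $\re^d$ with two modes $A,B$ such that
$$
\sigma(S)\ \ge\ \frac1{500\,M}\,N^{-1-1/r},
$$
but $S$ becomes stable whenever the lengths for the mode $A$ are restricted to a set of at most $N$ values. For $r=1$, one can take $L(A)=1$ and $L(B)=0$.
\end{theorem}
The case $r=1$ shows that fitting the grid does not improve the worst-case order $N^{-2}$ for bounded frequencies when $d\ge10$. For larger $r$, the exponent approaches $1$.

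\begin{remark}
{\em The exponent cannot go below $1$. By Bochi's inequality \cite{Bo} (see also \cite[Theorem 4]{Br}), there are $c_d>0$ and $j_d$ such that every compact set $\Sigma$ of $d\times d$ matrices has a product of $j\le j_d$ factors with spectral radius at least $(c_d\hat\rho(\Sigma))^j$. Let $N\ge j_d$, and apply this to the set of products of $\lfloor N/j_d\rfloor$ cycles of a two-mode system. By (\ref{eq.cycle}), if $\sigma(S)$ exceeds ${\rm const}(d)/(mN)$, we get a periodic law that does not decay and uses at most $N$ lengths for each mode. The exact exponent for fitted grids in a given dimension is not determined here.}
\end{remark}

\sect{5. Proofs of the main theorems}

We write $\T=\re/\z$ and denote by $\langle s\rangle$ the distance from $s$ to the nearest integer. Measures on tori are normalized.

\subsect{5.1. Proof of Theorem \ref{th.low}}

Put $q=\lfloor L^{1/(k-1)}\rfloor$ if $k\ge2$, and $q=1$ if $k=1$. Identify $\re^{2k}$ with ${\mathbb C}^k$ and set
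$$
A=\frac{2\pi i}{M-m}\,{\rm diag}(1,q,\ldots,q^{k-1}),\qquad
\bx(\theta)=\frac1{\sqrt k}\bigl(e^{2\pi iq^j\theta}\bigr)_{j=0}^{k-1}.
$$
For odd $d$ we add a zero coordinate. Then $L(A)=q^{k-1}\le L$. As $t$ runs over $[m,M]$, the point $e^{tA}\bx(0)$ runs over the whole curve $\bx(\theta)$, $\theta\in\T$, which lies on the unit sphere.

Let $\{F_1,\ldots,F_N\}$ have precision $\nu$. Put $\varepsilon=2M\nu$ and $\bz_l=F_l\bx(0)$. By Proposition \ref{p.nec}, we have $|\bz_l|\le e^{\varepsilon}$ for all $l$, and for each $\theta$ there is $l$ with $|(\bx(\theta),\bz_l)|\ge e^{-\varepsilon}$. So one of the unit vectors $\pm\bz_l/|\bz_l|$ has scalar product at least $1-2\varepsilon$ with $\bx(\theta)$. Thus the curve is covered by $2N$ balls of radius $2\sqrt\varepsilon$.

One of these balls contains $\bx(\theta)$ for a set of $\theta$ of measure at least $1/(2N)$. Since $|\bx(\theta+h)-\bx(\theta)|^2\ge\frac{16}k\sum_j\langle q^jh\rangle^2$, we obtain
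\begin{equation}\label{eq.bohr}
{\rm mes}\Bigl\{h\in\T:\ \sum_{j=0}^{k-1}\langle q^jh\rangle^2\le k\varepsilon\Bigr\}\ \ge\ \frac1{2N}.
\end{equation}

The function $\chi(s)=e^{-\langle s\rangle^2/\varepsilon}$ has integral at most $\kappa=\sqrt{\pi\varepsilon}$ and variation at most $2$ on $\T$. Comparing a midpoint Riemann sum with the integral gives
$$
\frac1q\sum_{l=0}^{q-1}\chi\Bigl(\frac{s+l}q\Bigr)\le\kappa+\frac1q\qquad\mbox{for all } s.
$$
Making the substitution $s=qh$ repeatedly, we get $\int_{\T}\prod_j\chi(q^jh)\,dh\le\kappa(\kappa+1/q)^{k-1}$. On the set in (\ref{eq.bohr}) the integrand is at least $e^{-k}$. Therefore
$$
\frac1{2N}\ \le\ e^k\kappa\,(\kappa+1/q)^{k-1}.
$$
If $k=1$ or $\kappa\ge1/q$, this yields $\kappa\ge(2e)^{-1}N^{-1/k}$. Otherwise,
$$
\kappa\ \ge\ (2e)^{-k}q^{k-1}/N\ \ge\ (4e)^{-k}L/N .
$$
It remains to recall that $\kappa^2=2\pi M\nu$, and to note that $8\pi e^2<200$ and $4e<11$. \eop

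\subsect{5.2. Proof of Theorem \ref{th.fit}}

We construct a family of matrices whose fastest products follow a slow rotation of the parameter, and then realize it by two modes. The curve $\bu$ below is a truncated Weierstrass curve, as in Assouad's snowflake embeddings \cite{As}. It makes the price of a deviation almost linear in its size.

\smallskip
\textbf{Step 1. The price of a deviation.} Put $\alpha=1/(2N)$ and $q=\lceil(2N)^{1/r}\rceil$. Then $2\le q\le3N^{1/r}$ and $q^{-r}\le\alpha$. Let $a=1-\frac14\sum_{j=0}^{r-1}q^{-j}$, and define
$$
\bu(\theta)=\Bigl(\sqrt a,\ \bigl(\tfrac12q^{-j/2}e^{2\pi iq^j\theta}\bigr)_{j=0}^{r-1}\Bigr)\ \in\ \re^{2r+1}.
$$
Then $(\bu(\theta+h),\bu(\theta))=\varphi(h)$, where
$$
\varphi(h)=1-\frac14\sum_{j=0}^{r-1}q^{-j}\bigl(1-\cos2\pi q^jh\bigr)\ \in\ [0,1].
$$
If $q^{-r}/2\le h\le1/2$, choose $j\in\{0,\ldots,r-1\}$ with $1/(2q)\le q^jh\le1/2$. Since $1-\cos2\pi s\ge8\langle s\rangle^2$, we get $1-\varphi(h)\ge h/q$. Hence
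\begin{equation}\label{eq.snow}
1-\varphi(h)\ \ge\ \frac{\langle h\rangle-\alpha/2}{q}\qquad\mbox{for all } h.
\end{equation}

Let a sequence $\theta_1,\ldots,\theta_s\in\T$ take at most $N$ values, and put $h_i=\theta_{i+1}-\theta_i-\alpha$. Erasing loops one at a time, we split its steps into cycles of length at most $N$ and fewer than $N$ remaining steps. Along a cycle of length $l$, the numbers $h_i$ add up to $-l\alpha$. Since $l\alpha\le1/2$, the numbers $\langle h_i\rangle$ add up to at least $l\alpha$. Using (\ref{eq.snow}) on the cycles and $\varphi\le1$ on the other steps, we obtain
\begin{equation}\label{eq.price}
\sum_{i=1}^{s-1}\bigl(1-\varphi(h_i)\bigr)\ \ge\ \frac{s-N}{4qN}.
\end{equation}

\textbf{Step 2. The family.} Consider the matrices of size $2r+2$
$$
H(\theta)=\begin{pmatrix}1&\bu(\theta)^T\\ \bu(\theta+\alpha)&0\end{pmatrix}.
$$
Apply $H(\theta_1),H(\theta_2),\ldots$ successively to a unit vector, and let $z_i$ be the first coordinate after $i$ steps. For $i\ge1$, the remaining coordinates have Euclidean norm $|z_{i-1}|$, and
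$$
z_{i+1}=z_i+\varphi(h_i)z_{i-1}.
$$
For $\theta_i=i\alpha$ this is the Fibonacci recursion. So the whole family has joint spectral radius at least $\gamma=(1+\sqrt5)/2$.

In general, $|z_i|\le2Z_i$, where $Z_i$ solves the same recursion with $Z_0=Z_1=1$. Put $W_i=\gamma Z_i+Z_{i-1}$. Since $Z_{i-1}\le Z_i\le2Z_{i-1}$, we have $W_i\le5Z_{i-1}$, and hence
$$
W_{i+1}=\gamma\bigl(W_i-(1-\varphi(h_i))Z_{i-1}\bigr)\ \le\ \gamma\,W_i\,e^{-(1-\varphi(h_i))/5}.
$$
By (\ref{eq.price}), every subfamily of at most $N$ matrices has joint spectral radius at most $\gamma e^{-\kappa}$, where $\kappa=1/(20qN)$.

Put $G(t)=\gamma^{-1}e^{\kappa/2}H\bigl(t/(M-m)\bigr)$. The family $\{G(t):t\in\Theta\}$ has joint spectral radius at least $e^{\kappa/2}$ for $\Theta=[m,M]$, and at most $e^{-\kappa/2}$ if $\Theta$ has at most $N$ points.

\smallskip
\textbf{Step 3. The two modes.} We have $\bu(\theta+t/(M-m))=e^{tR}\bu(\theta)$ with a skew-symmetric matrix $R$ of size $2r+1$. The first row of $H$ is a linear function of $\bu(\theta)^T$, because the first coordinate of $\bu$ is a nonzero constant. The rest of $H$ is a linear function of $\bu(\theta+\alpha)$. Therefore $G(t)=Ye^{tA_0}X$, where $A_0=(-R)\oplus R$ and $X,Y$ are constant rectangular matrices. Put
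$$
\tilde X=\begin{pmatrix}X\\ I\end{pmatrix},\qquad
\tilde Y=\begin{pmatrix}Y& I-YX\end{pmatrix},\qquad P=\tilde X\tilde Y .
$$
Then $\tilde Y\tilde X=I$, so $P$ is a projection in $\re^{6r+4}$. Define
$$
A=A_0\oplus(-KI),\qquad B=-K(I-P).
$$
For larger $d$, add a block $-KI$ to both matrices. We have $L(A)=q^{r-1}$ and $L(B)=0$.

As $K\to+\infty$, the matrices $e^{sB}e^{tA}$ tend to $\tilde X\tilde Y(e^{tA_0}\oplus0)$ uniformly in $s,t\in[m,M]$. Moreover, $\tilde Y(e^{tA_0}\oplus0)\tilde X=G(t)$. Hence, for $t\in\Theta$, the limit family has the same joint spectral radius as $\{G(t):t\in\Theta\}$.

The joint spectral radius is uniformly continuous on the compact subsets of a ball. So for one sufficiently large $K$, all grids of at most $N$ points give stable systems, while $\hat\rho(\cE(B)\cE(A))\ge e^{\kappa/4}$. By (\ref{eq.cycle}),
$$
\sigma(S)\ \ge\ \frac{\kappa}{8M}\ \ge\ \frac{N^{-1-1/r}}{480\,M}.
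$$
\eop

\subsect{5.3. Preliminary results. First visits}

The rest of this section is devoted to Theorem \ref{th.up}. From now on, $C$ and $c$ are positive constants depending only on $d$, and $\delta\le1/4$ is a power of $1/2$. A set $\Theta\subset J$ {\em serves} a class of functions on a segment $J$ if
$$
\|p\|_J\le\|p\|_\Theta+C\delta^2\qquad\mbox{for every $p$ in the class.}
$$
In Lemmas \ref{l.gen} and \ref{l.res} we have $J=[0,1]$, and the exponents are fixed. It suffices to treat those $p$ for which $|p|$ attains its maximum at a point $t<1/2$. Indeed, we can add the point $1/2$ and repeat the construction for the functions $p(1-t)$.

Put $\Delta_hp(t)=p(t+h)+p(t-h)-2p(t)$. At the maximum point $t$, for $0\le h\le t$, we have $|p(t+h)|\le|p(t)|$, and therefore
\begin{equation}\label{eq.refl}
|p(t-h)|\ \ge\ |p(t)|-|\Delta_hp(t)| .
\end{equation}

Let $\omega\in\re^r$, and let the torus $\T^r$ be divided into equal closed boxes, called {\em cells}. For a segment $E\subset[0,1/2]$, denote by $\cN(E)$ the number of cells met by the curve $s\mapsto\omega s$, $s\in E$. For each of these cells, mark the first moment in $E$ at which the curve belongs to it. These are the {\em first visits} in $E$.

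For every $t\in E$, there is a first visit $t-h\in E$ with $h\ge0$ such that each $\langle\omega_jh\rangle$ is at most the $j$th side of a cell. We shall cut $[0,1/2]$ into segments and take the first visits in all of them. By (\ref{eq.refl}), it is enough to ensure that $|\Delta_hp(t)|\le C\delta^2$.

\begin{lemma}\label{l.gen}
Let at most $d$ exponents, with imaginary parts at most $2\pi L$ in modulus, be divided into clusters of diameter at most $d$. Suppose that complex conjugation interchanges $r$ pairs of clusters and preserves each of the others. Consider the real functions $p=\sum_Zp_Z$, where $p_Z$ is a quasipolynomial with exponents from the cluster $Z$ and $\|p_Z\|_{[0,1]}\le1$. They are served on $[0,1]$ by at most $C\min\{\delta^{-r-1},(1+L)\delta^{-1}\}$ points.
\end{lemma}
{\tt Proof.} Write $p_Z(t)=e^{2\pi i\omega_Zt}q_Z(t)$. Here $\omega_Z=0$ if $\bar Z=Z$. Otherwise $2\pi\omega_Z$ is the imaginary part of a point of $Z$, and $\omega_{\bar Z}=-\omega_Z$. The exponents of $q_Z$ lie within distance $d$ of a real number $a$. We claim that, for some $b=b_Z\ge1$ depending only on $a$,
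\begin{equation}\label{eq.der}
|q_Z^{(j)}(t)|\ \le\ C\,b^je^{-bt/2},\qquad j=0,1,2,\quad 0\le t\le3/4 .
\end{equation}

Let $a\le0$, and put $b=1+|a|$ and $v(t)=e^{-at}q_Z(t)$. The function $v(t/b)$ is bounded by $e$ on $[0,1]$ and solves a monic differential equation of order $|Z|$ with bounded coefficients. By compactness, its initial data are bounded. So $|v^{(l)}(0)|\le Cb^l$ for $l<|Z|$.

The equation for $v$ also has bounded coefficients. On $[0,1]$, the $j$th derivative of its fundamental solution corresponding to $v^{(l)}(0)$ is at most $Ct^{\max\{l-j,0\}}$ in modulus. Hence $|v^{(j)}(t)|\le Cb^j(1+bt)^d$, which gives the estimate (\ref{eq.der}) on the whole of $[0,1]$. If $a>0$, we apply this to $q_Z(1-t)$ and obtain (\ref{eq.der}) with $b=1$.

Cut $[0,1/2]$ at $1/4$ and at all points where some function $e^{-b_Zt/4}$ is an integer multiple of $\delta$. There are at most $C/\delta$ segments. Let $E=[u,u']$ be one of them, and fix $Z$. If $e^{-bu/4}\le\delta$, then $|q_Z|\le C\delta^2$ on $[u,3/4]$. Otherwise, $e^{-bt/4}$ stays between $l\delta$ and $(l+1)\delta$ on $E$ for some $l\ge1$. Then $b|E|\le4/l$, so $b|E|e^{-bu/4}\le8\delta$. In this case (\ref{eq.der}) gives
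$$
|E|\,|q_Z'|\le C\delta,\qquad |E|^2|q_Z''|\le C\delta^2\qquad\mbox{on }[u,3/4].
$$

Form $\omega\in\re^r$ by taking one number $\omega_Z$ from each pair, and use cubic cells of side $\delta$. Let $t\in E$, and let $t-h$ be the corresponding first visit. Then $t\pm h\in[u,3/4]$ and $e^{2\pi i\omega_Zh}=e^{i\vartheta}$ with $|\vartheta|\le2\pi\delta$. The number $|\Delta_hp_Z(t)|$ is the modulus of
$$
\cos\vartheta\;\Delta_hq_Z(t)+2(\cos\vartheta-1)\,q_Z(t)+i\sin\vartheta\,\bigl(q_Z(t+h)-q_Z(t-h)\bigr).
$$
It is at most $C\delta^2$ in both cases. Finally, $\cN(E)\le\delta^{-r}$ and $\cN(E)\le C(1+L|E|/\delta)$. Summation over $E$ completes the proof. \eop

\subsect{5.4. Interior maxima and resonances}

When $r=k$, Lemma \ref{l.gen} gives one power of $\delta$ too many. In that case we shall be dealing with functions of the form
\begin{equation}\label{eq.simple}
p(t)=c_0e^{a_0t}+\sum_{j=1}^k{\rm Re}\bigl(c_je^{(a_j+2\pi i\omega_j)t}\bigr),\qquad c_0,a_j,\omega_j\in\re .
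\end{equation}
Denote the amplitudes by $g_j(t)=|c_j|e^{a_jt}$, $j=0,\ldots,k$. Their sum $g$ is a convex majorant of $|p|$. So $|p|$ can have a maximum far from the ends only if the phases fail to align where $g$ is larger. This forces a resonance, and a resonance reduces the number of cells met by the curve. To make this precise, we use the flatness theorem of Khinchin, see \cite{KL}.

\medskip
\noindent\textbf{Theorem A.} {\em If a compact convex body $U\subset\re^k$ contains no integer point, then there is $\ell\in\z^k\setminus\{0\}$ such that $\max_U(\ell,\cdot)-\min_U(\ell,\cdot)$ does not exceed a constant depending only on $k$.}

\begin{lemma}\label{l.res}
Let $|a_j|\le1$ and $w_j\in\{1,\frac12,\frac14,\ldots,\delta\}$ for $j=1,\ldots,k$, and let $a_0$ be arbitrary. Put $V=\prod_{j=1}^k(w_j/\delta)$. The functions (\ref{eq.simple}) with $\|g_j\|_{[0,1]}\le w_j^2$, $j=1,\ldots,k$, are served on $[0,1]$ by at most $CV$ points.
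\end{lemma}
{\tt Proof.} Divide $\T^k$ into $V$ cells with sides $\delta/w_j$. Let $t<1/2$ be a maximum point of $|p|$, and let $\langle\omega_jh\rangle\le\delta/w_j$ for all $j\ge1$. The identity $|\cosh(x+iy)-1|=\cosh x-\cos y$ yields
$$
|\Delta_hp(t)|\ \le\ C\delta^2+2\sum_{j=0}^kg_j(t)\,(\cosh a_jh-1).
$$
So we need a partition of $[0,1/2]$, independent of $p$, with $\sum_E\cN(E)\le CV$ and with the following property. The last partition point $t^-\le t$ satisfies
\begin{equation}\label{eq.goal}
g_j(t)\bigl(\cosh a_j(t-t^-)-1\bigr)\le C\delta^2,\qquad j=0,\ldots,k.
\end{equation}
For $\ell\in\z^k\setminus\{0\}$, put
$$
\xi(\ell)=\delta\sum_{j=1}^k\frac{|\ell_j|}{w_j},\qquad\eta(\ell)=|(\ell,\omega)| .
$$

\textbf{Step 1. An excess of $g$ produces a resonance.} Suppose that $g\ge g(t)+\Gamma$ on a segment $W\subset[0,1]$, where $\Gamma>0$. We show that there is $\ell$ with
\begin{equation}\label{eq.res}
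\xi(\ell)\le C\delta/\sqrt\Gamma,\qquad\eta(\ell)\le C/|W| .
\end{equation}
Changing the sign of $p$ if necessary, assume that $c_0\ge0$. Write $c_j=|c_j|e^{2\pi i\theta_j}$ and consider the convex body
$$
U=\Bigl\{\omega s+\theta+v:\ s\in W,\ \ |v_j|\le\frac{\sqrt\Gamma}{5\sqrt k\,w_j}\Bigr\}.
$$
If it contained an integer point, then for the corresponding $s$ and $v$ we would have
$$
p(s)\ \ge\ g(s)-2\pi^2\sum_jw_j^2v_j^2\ >\ g(s)-\Gamma\ \ge\ |p(t)|,
$$
which is impossible. Applying Theorem A to $U$, we get (\ref{eq.res}).

\smallskip
\textbf{Step 2. Where partition points are needed.} Fix $j\in\{0,\ldots,k\}$ with $b=|a_j|>0$ and $g_j(t)>0$; otherwise (\ref{eq.goal}) is trivial. Put
$$
\beta=\min\{1,1/b\},\qquad\psi_j(s)=\min\bigl\{1,\sqrt{s/(2\beta)}\bigr\}-e^{-bs/4}.
$$
The function $\psi_j$ is strictly increasing, takes values in $[-1,1]$, and does not depend on $p$. Define $\tau>0$, $u$ and $\tau'$ by
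$$
g_j(t)(\cosh b\tau-1)=\delta^2,\qquad u=t-\tau,\qquad\tau'=\min\{\tau,\beta\}.
$$
Any partition point in $[u,t]$ ensures (\ref{eq.goal}) for this $j$. For $s\ge0$ we have
\begin{equation}\label{eq.ratio}
\frac1\delta\sqrt{g_j(t)\bigl(\cosh b(\tau+s)-1\bigr)}\ =\ \cosh\frac{bs}2+\coth\frac{b\tau}2\,\sinh\frac{bs}2 .
\end{equation}
If $u\le\tau'$, then the point $0$ already suffices. This is clear for $u\le0$. For $0<u\le\tau'$, the right-hand side of (\ref{eq.ratio}) with $s=u$ is at most $2\cosh\frac12$.

Now let $u>\tau'$. We claim that there is $\ell$ with
\begin{equation}\label{eq.key}
\xi(\ell)\le C_1\bigl(\psi_j(u+\tau')-\psi_j(u)\bigr),\qquad\eta(\ell)\le C_1/u,
\end{equation}
where $C_1$ depends only on $d$. There are two cases.

{\tt Case 1:} $u>\beta$. Then $\beta=1/b$ and $bu>1$. Put $h=\tau+u/2$ and $\Gamma=g_j(t)(\cosh bh-1)$. We have $\Delta_hg(t)\ge2\Gamma$, so one of the values $g(t\pm h)$ is at least $g(t)+\Gamma$. By convexity, $g\ge g(t)+\Gamma$ either on $[0,t-h]$ or on $[t+h,2t]$. Both segments have length $u/2$. By (\ref{eq.ratio}),
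$$
\frac\delta{\sqrt\Gamma}\ \le\ \frac{\tanh(b\tau/2)}{\sinh(bu/4)}\ \le\ Cb\tau'e^{-bu/4}\ \le\ C\bigl(e^{-bu/4}-e^{-b(u+\tau')/4}\bigr),
$$
where we used $b\tau'\le1$. Now (\ref{eq.key}) follows from (\ref{eq.res}).

{\tt Case 2:} $\tau<u\le\beta$. Then $\tau'=\tau$ and $t<2\beta$. On $[t/2,\,t+\beta/4]$ we have $g''\ge b^2g_j(t)/e$. Hence, at one of the ends of this segment, $g$ is at least $g(t)+\Gamma$, where $\Gamma=b^2g_j(t)\,t\beta/(16e)$. By convexity, the same holds either on $[0,t/2]$ or on $[3/4,1]$. Both segments have length at least $u/2$. Since $b\tau\le1$, we have $\delta^2\le g_j(t)b^2\tau^2$. Therefore
$$
\frac\delta{\sqrt\Gamma}\ \le\ \frac{C\tau}{\sqrt{t\beta}}\ \le\ C\Bigl(\sqrt{\frac t{2\beta}}-\sqrt{\frac u{2\beta}}\Bigr),
$$
and (\ref{eq.res}) again gives (\ref{eq.key}).

\smallskip
\textbf{Step 3. The partition.} For $l=0,1,\ldots$, consider the nonzero integer vectors with $\xi\le2C_12^{-l}$. These sets are finite and nested, and they are empty for large $l$. In each nonempty set choose a vector with the least $\eta$, and among those, one with the least $\xi$. Keep one vector for each pair $(\xi,\eta)$ obtained. We get a list $\ell^1,\ldots,\ell^R$, possibly empty, whose values satisfy
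$$
\xi_1<\cdots<\xi_R,\qquad\eta_1>\cdots>\eta_R,\qquad\sum_i\xi_i\le4C_1 .
$$
The opposite monotonicity shows that $\ell^i$ and $\ell^{i+1}$ are not proportional. Moreover, for every $\ell$ with $\xi(\ell)\le2C_1$, there is $i$ such that $\xi_i\le2\xi(\ell)$ and $\eta_i\le\eta(\ell)$.

Put $T_i=\min\{1/2,\,2C_1/\eta_i\}$, with $T_i=1/2$ if $\eta_i=0$. Let $\cQ_i$ be the partition of $[0,T_i]$ by the points at which some function $\psi_j$ is an integer multiple of $\xi_i/(2C_1)$. It has at most $C/\xi_i$ segments, so
\begin{equation}\label{eq.sum}
\sum_{E\in\cQ_i}\bigl(\xi_i+\eta_i|E|\bigr)\le C .
\end{equation}
We cut $[0,1/2]$ at the ends of all segments of all $\cQ_i$.

Let $\ell$ satisfy (\ref{eq.key}). Then $\xi(\ell)\le2C_1$, and we take the corresponding index $i$. We have $u+\tau'\le\min\{t,2u\}\le T_i$, and $\psi_j$ increases by at least $\xi_i/(2C_1)$ on $[u,u+\tau']$. Hence this segment contains a partition point. This proves (\ref{eq.goal}).

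\smallskip
\textbf{Step 4. The number of points.} Each segment of our partition, except possibly the last one, lies in a segment of some $\cQ_i$ with the same right end. So the number of first visits is at most
$$
V+\sum_{i=1}^R\ \sum_{E\in\cQ_i}\cN(E).
$$
The cells met during $E$ are contained in the set
$$
U_E=\{\omega s+v:\ s\in E,\ |v_j|\le\delta/w_j\}\ \subset\ \T^k .
$$
Hence $\cN(E)\le V\,{\rm mes}\,U_E$.

The map $\theta\mapsto(\ell^R,\theta)$ from $\T^k$ to $\T$ preserves measure. It takes $U_E$ into an arc of length at most $2\xi_R+\eta_R|E|$. By (\ref{eq.sum}), the partition $\cQ_R$ contributes at most $CV$ points.

For $i<R$, we use the map $\theta\mapsto\bigl((\ell^i,\theta),(\ell^{i+1},\theta)\bigr)$ from $\T^k$ to $\T^2$. It preserves measure because the two vectors are independent. The image of $U_E$ lies in the sum of a rectangle with sides $2\xi_i$, $2\xi_{i+1}$ and a segment with projections $\eta_i|E|$, $\eta_{i+1}|E|$. Therefore
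$$
{\rm mes}\,U_E\ \le\ 4\xi_i\xi_{i+1}+2\bigl(\xi_i\eta_{i+1}+\xi_{i+1}\eta_i\bigr)|E|\ \le\ 4\xi_{i+1}\bigl(\xi_i+\eta_i|E|\bigr).
$$
By (\ref{eq.sum}), the partition $\cQ_i$ contributes at most $C\xi_{i+1}V$ points. Since $\sum_i\xi_i\le4C_1$, the total is at most $CV$. \eop

\subsect{5.5. Proof of Theorem \ref{th.up}}

We need to know that distant exponents cannot cancel each other. Estimates of this kind are familiar from the Tur\'an--Nazarov theory \cite{N}. The form we use is proved in the Appendix.

\begin{lemma}\label{l.sep}
Let $p$ be a quasipolynomial with $d$ exponents, and let $s>0$. Join two exponents if their distance is less than $1/s$. Let $p=\sum_Zp_Z$ be the decomposition of $p$ by the connected components. Then $|p_Z(t)|\le C\|p\|_{[t-s,t+s]}$ for all $Z$ and $t$.
\end{lemma}

{\tt Proof of Theorem \ref{th.up}.} Map $[m,M]$ affinely onto $[0,1]$. The exponents then satisfy $|{\rm Im}\,\lambda_j|\le2\pi L$, where $L=L(A)$. It suffices to serve the functions with $\|p\|_{[0,1]}=1$ by
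\begin{equation}\label{eq.count}
C\min\{(1+L)\delta^{-1},\ \delta^{-k}\}
\end{equation}
points. Indeed, we can then choose $\delta\ge c\sqrt\varepsilon$ so that the loss $C\delta^2$ is at most $\varepsilon/2$.

Cut $[0,1/2]$ at those of the points $1/|\lambda_i-\lambda_j|$ that belong to it. The other half is treated symmetrically. The number of segments is bounded in terms of $d$, so it suffices to consider one of them, $J=[s,s']$.

If $s>0$, we take the clusters from Lemma \ref{l.sep}. Joined exponents are at distance at most $1/s'$, so the clusters have diameter at most $d/|J|$. Also $\|p_Z\|_J\le C$, because $[t-s,t+s]\subset[0,1]$ for $t\in J$. If $s=0$, we put all exponents in one cluster, and the same two properties hold.

Rescale $J$ to $[0,1]$ and divide $p$ by a constant. The assumptions of Lemma \ref{l.gen} are now fulfilled, with some $r\le k$. This gives the first bound in (\ref{eq.count}), and also the second one if $r<k$.

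Let $r=k$. Since $d\le2k+1$, every cluster consists of one simple exponent, and at most one exponent is real. Thus $p$ has the form (\ref{eq.simple}), and we may assume that $g_j\le1$ on $[0,1]$. Let $b=|a_1|$ be the largest of the numbers $|a_1|,\ldots,|a_k|$. Divide $[0,1]$ into $\max\{1,\lceil b\rceil\}$ equal parts. Number them by $l=0,1,\ldots$, starting from the end at which $e^{a_1t}$ is largest. On the $l$th part, $g_1\le e^{-l/2}$.

The parts with $e^{-l/2}\le\delta^2$, if there are any, form one segment. On it we drop the term with $j=1$, which changes $p$ by at most $\delta^2$. Lemma \ref{l.gen} with $r=k-1$ serves the remaining sum by $C\delta^{-k}$ points.

Rescale each of the other parts to $[0,1]$. After that, $|a_j|\le1$ for $j\ge1$. For a given $p$, let $w_j$ be the least number in $\{1,\frac12,\ldots,\delta\}$ such that $g_j\le w_j^2$ on this part. Then $w_1\le2e^{-l/4}$. Take the sets from Lemma \ref{l.res} for all these parts and all possible vectors $w$. Their total cardinality is at most
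$$
C\sum_{l\ge0}\ \sum_{w:\ w_1\le2e^{-l/4}}\ \prod_{j=1}^k\frac{w_j}\delta\ \le\ C\delta^{-k}\sum_{l\ge0}e^{-l/4}\ \le\ C\delta^{-k}.
$$
This proves (\ref{eq.count}). \eop

\subsect{Appendix}

{\tt Proof of Lemma \ref{l.sep}.} We may assume that $t=0$ and $s=1$. Take $\lambda\in Z$. On one of the segments $[0,1]$ and $[-1,0]$ we have $|e^{-\lambda t}|\le1$. Reversing time if necessary, let it be $[0,1]$. After multiplying $p$ by $e^{-\lambda t}$, the cluster $Z$ lies in the disc $|z|\le d$, and it suffices to prove that $|p_Z(0)|\le C\|p\|_{[0,1]}$.

Consider the polynomial
$$
Q(z)=\prod_{\mu\notin Z}\frac{z-\mu}{1+|\mu|},
$$
where the product is over the other exponents, with multiplicities. Its coefficients are bounded in terms of $d$, and $Q(D)p=Q(D)p_Z$. For $z\in Z$ we have $|z-\mu|\ge1$, and hence $1+|\mu|\le(d+2)|z-\mu|$. Thus $|Q|\ge(d+2)^{-d}$ on $Z$.

Suppose the assertion is false. Then there is a sequence of such functions $p$, with varying exponents, for which
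$$
\|p\|_{[0,1]}\to0,\qquad\max_{l<|Z|}|p_Z^{(l)}(0)|=1 .
$$
Pass to a subsequence along which $|Z|$ is constant and the points of $Z$, the initial data of $p_Z$, and the coefficients of $Q$ converge. Then $p_Z$ converges on $[0,1]$, with all derivatives, to a nonzero quasipolynomial $q$.

The limit polynomial $Q_\infty$ does not vanish at the exponents of $q$. So $Q_\infty(D)q$ is a nonzero analytic function. On the other hand, $Q(D)p_Z=Q(D)p$ tends to zero in the sense of distributions on $(0,1)$. This is a contradiction. \eop

\end{document}
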